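# A square-root law for the metastability of viscosity implicit rules in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rates of metastability for viscosity methods are built by iterating the counterfunction. We ask how many iterations are needed for Pinto's generalized viscosity implicit rule, under his conditions on the parameters, when the error is $1/(k+1)$ and the contraction factor is at most $1-1/(r+1)$. The known construction uses $k^{O(r\log k)}$ iterations. We prove that the least number sufficient in all Hadamard spaces is $k^{\Theta(\sqrt r)}$ as $k\to\infty$. The upper bound comes with a computable rate, and the lower bound already holds in a Hilbert space. The main tool is a second-order energy estimate for projections onto nested convex sets.

**Keywords:** Viscosity implicit rules · Rates of metastability · Hadamard spaces · Proof mining.

## 1 Introduction

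Viscosity approximation [17] selects a fixed point of a nonexpansive map by mixing the map with a strict contraction $\phi$ whose weight tends to zero. Its limit solves $z=P_{\mathrm F}\phi(z)$, where $P_{\mathrm F}$ is the metric projection onto the fixed point set. Implicit versions in Hilbert spaces are due to Xu, Alghamdi and Shahzad [22] and to Ke and Ma [10]. Pinto [19] passed to Hadamard spaces and to two nonexpansive maps $T,U$, with the rule

$$x_{n+1}=\alpha_n\phi(x_n)\oplus(1-\alpha_n)T\big(\beta_nU(x_n)\oplus(1-\beta_n)x_{n+1}\big).\tag{GIR}$$

Fixed point iterations in general have no computable rate of convergence [18]. Proof mining [11] therefore looks for a rate of metastability, that is, a bound on $N$ in

$$\forall k\in\mathbb N\ \forall f:\mathbb N\to\mathbb N\ \exists N\ \forall i,j\in[N;f(N)]\ \Big(d(x_i,x_j)\le\frac1{k+1}\Big).\tag{$\star$}$$

Such bounds typically have the form

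$$N\le(g\circ\tilde f)^{(R)}(0),\qquad \tilde f(n):=\max\{n,f(0),\dots,f(n)\},\tag{$\star\star$}$$

where the function $g$ and the number $R$ of compositions do not depend on $f$. We call $R$ the *depth*. It corresponds to the number of mind changes in the sense of Kohlenbach and Safarik [14], and it governs the size of the bound when $f$ grows quickly.

For constant $\phi$, as in Halpern's iteration, a depth polynomial in $k$ is available in CAT(0) spaces [12]. Now let $\phi$ have contraction factor at most

$$\rho:=1-\frac1{r+1},\qquad r\ge1.$$

The analyses of Körnlein [16], of Kohlenbach and Pinto [13] (following Suzuki [21], and applied in [8]), and of [19] follow the Picard iteration for $P_{\mathrm F}\phi$. Each of its $O(r\log k)$ steps nests another metastability argument, which leads to depth $k^{O(r\log k)}$.[^1] This leaves open how much of that cost belongs to the method and how much to its proof.

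We determine the exponent of the optimal depth up to an absolute constant. In Hadamard spaces, depth

$$O\big(k^{1600\sqrt{r+1}}\big)$$

suffices for (GIR) under the hypotheses of [19] (Theorem 2). Conversely, even in a Hilbert space and for arbitrary $g$, the depth is at least of order $k^{\pi/\arccos\rho}$, and $\pi/\arccos\rho\ge2\sqrt{r+1}$ (Theorem 3). The implied constants depend only on $r$ and on a bound for the initial data.

The upper bound rests on an estimate for the solutions of $z=P_{C_s}\phi(z)$ along nested convex sets $C_s$ (Theorem 1). For Galerkin solutions on nested subspaces of a Hilbert space, estimates of this form are known as relaxed quasi-orthogonality. See Feischl [5] and Gantumur [9] for linear problems, and Feischl and Niederkofler [6] for nonlinear ones. Here there is no linear structure, and we need an exponent of the correct order as $\rho\to1$. We obtain it from a discrete form of the Caffarelli–Silvestre extension [4], combined with the subharmonicity of convex functions along harmonic maps into Hadamard spaces [15,20]. The proofs follow the references.

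[^1]: We read the base case $f_0[n](m)$ in [19, Proposition 2] as $\max\{n,f(m)\}$, which is what its proof uses.

## 2 Preliminaries

### 2.1 The geodesic setting

Let $X$ be a Hadamard space, that is, a complete CAT(0) space. We refer to [1] for the standard facts below. The metric is jointly convex, and

$$d^2((1-\lambda)x\oplus\lambda y,z)\le(1-\lambda)d^2(x,z)+\lambda d^2(y,z)-\lambda(1-\lambda)d^2(x,y).\tag{CN}$$

The quasilinearization of Berg and Nikolaev [2] satisfies

$$\langle\overrightarrow{xy},\overrightarrow{uv}\rangle:=\tfrac12\big(d^2(x,v)+d^2(y,u)-d^2(x,u)-d^2(y,v)\big)\le d(x,y)\,d(u,v).\tag{CS}$$

If $X$ is bounded, every continuous convex function on $X$ attains its minimum.

Given finitely many points $y_i$ and weights $c_i\ge0$, not all zero, the function $\sum c_id^2(y_i,\cdot)$ has a unique minimizer $y$, their *barycenter*. For every $q\in X$ and every continuous convex $\Phi$,

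$$\sum_i c_i\big(d^2(y_i,q)-d^2(y,q)-d^2(y_i,y)\big)\ge0,\tag{B1}$$

$$\sum_i c_i\big(\Phi(y_i)-\Phi(y)\big)\ge0.\tag{B2}$$

If $Y,Y'$ are random points with finitely many values, the barycenters of their laws satisfy

$$d(\operatorname{bar}Y,\operatorname{bar}Y')\le\mathbb E\,d(Y,Y').\tag{B3}$$

These are Proposition 4.4 and Theorems 6.2 and 6.3 of [20].

### 2.2 A technical lemma

We will move from one path to another along the geodesics that join them. The first-order cost of doing so cancels against that of moving in the opposite direction.

**Lemma 1.** *Let $A,B,A',B'\in X$, and let $\mu=\sin^2\xi$ and $\mu'=\sin^2\xi'$ with $\xi,\xi'\in[0,\pi/2]$. Put $Z=(1-\mu)A\oplus\mu B$ and $Q=\mu A\oplus(1-\mu)B$, and define $Z',Q'$ likewise from $A',B',\mu'$. Then*

$$d^2(Z,Z')+d^2(Q,Q')\le d^2(A,A')+d^2(B,B')+2(\xi-\xi')^2d(A,B)\,d(A',B').$$

### 2.3 On the metric projection

The projection $P$ onto a nonempty closed convex set $K$ is nonexpansive, and it is constant on each segment $[w,Pw]$. The function $d^2(\cdot,K)$ is convex, and

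$$d^2(w,y)\ge d^2(w,Pw)+d^2(Pw,y)\qquad(y\in K).\tag{P}$$

Equivalently, $\langle\overrightarrow{w\,Pw},\overrightarrow{y\,Pw}\rangle\le0$.

**Lemma 2.** *Let $P,P'$ be the projections onto nonempty closed convex sets $K,K'$. Let $w,w'\in X$ and $\delta=d(w,w')$.*

*(i) $d^2(w',Pw)\le d^2(w',K)+\delta^2$.*

*(ii) Let $\Gamma=d^2(\cdot,K)-d^2(\cdot,K')+c$ with $c\in\mathbb R$, and suppose that $\Gamma(w)\ge d^2(Pw,P'w)$. Then*

$$\Gamma(w')\le\Gamma(w)+2\delta\sqrt{\Gamma(w)}+2\delta^2\le2\Gamma(w)+3\delta^2.$$

## 3 The infinitary perspective

### 3.1 An energy for cyclic sequences

In this subsection $X$ is a Hadamard space of diameter at most $1$. Fix integers $L\ge100$ and $J\ge2$, and put $N=8^J$ and $\theta=2^{1/L}$. Let $\mathcal X$ be the Hadamard space of all maps $W:\mathbb Z/N\mathbb Z\to X$, with

$$d^2(W,W')=\frac1N\sum_sd^2(W(s),W'(s)).$$

The shift $(SW)(s)=W(s-1)$ is an isometry of $\mathcal X$.

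Write $*$ for the index $-3L-1$. A *chain from $w\in\mathcal X$* is a sequence $(W_j)_{*\le j<J}$ in $\mathcal X$ with $W_*=w$. Put $t_*=0$ and, for $*<j<J$,

$$t_j=\theta^j,\qquad\Delta_j=t_j-t_{j-1},\qquad\kappa_j=\begin{cases}\dfrac{64^{j+1}}{(\theta-1)\theta^j}&\text{if }j\ge0,\\[2mm]0&\text{if }j<0.\end{cases}$$

The vertical and horizontal energies of the chain are

$$V=\sum_{j>*}\frac{d^2(W_{j-1},W_j)}{\Delta_j},\qquad H=\sum_{j>*}\kappa_j\,d^2(W_j,SW_j).$$

Let $\mathcal E(w)$ be the infimum of $V+H$ over all chains from $w$. It plays the role of a squared Sobolev seminorm of order $1/(6L)$.

**Proposition 1.** *Let $C_0\supseteq\dots\supseteq C_{N-1}$ be nonempty closed convex subsets of $X$. For $w\in\mathcal X$, define $z\in\mathcal X$ by $z(s)=P_{C_s}(w(s))$. Then*

$$\mathcal E(z)\le\Big(1+\frac{130^2}{L^2}\Big)\mathcal E(w)+32000\,N^{-1/(3L)}.$$

The essential point is that the relative loss is of order $L^{-2}$. A contraction lowers the energy by a fraction of order $1/r$, so the two effects balance when $L$ is of order $\sqrt r$.

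### 3.2 Nested convex sets

From now on,

$$L:=\lceil130\sqrt{r+1}\,\rceil.$$

**Theorem 1.** *Let $X$ be a bounded Hadamard space, and let $\phi:X\to X$ be a contraction with factor at most $1-\frac1{r+1}$. Let $C_0\supseteq\dots\supseteq C_n$, with $n\ge1$, be nonempty closed convex sets, and let $z_s$ be the fixed point of $P_{C_s}\phi$. Then*

$$\frac1n\sum_{s=0}^{n-1}d^2(z_s,z_{s+1})\le2\cdot10^6\,(r+1)\operatorname{diam}(X)^2\,n^{-1/(3L)}.$$

## 4 The finitary perspective

Let $C$ be a nonempty closed convex subset of a Hadamard space. Let $\phi:C\to C$ be a contraction with factor at most $\rho$, and let $T,U:C\to C$ be nonexpansive maps with a common fixed point $p$. Given $x_0\in C$, take an integer $b\ge1$ with

$$b\ge\max\{d(x_0,p),\,(r+1)\,d(\phi(p),p)\}.$$

As in [19], the sequences $(\al_n),(\beta_n)\subseteq(0,1)$, written $(\alpha_n)$ and $(\beta_n)$ in (GIR), are subject to the following conditions.

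- (Q1) $\alpha_n\to0$, with rate of convergence $\sigma_1$.
- (Q2) $\sum_{n\le\sigma_2(m)}\alpha_n\ge m$ for every $m$.
- (Q3) $\sum|\alpha_{n+1}-\alpha_n|$ converges, with Cauchy rate $\sigma_3$.
- (Q4) $\sum|\beta_{n+1}-\beta_n|$ converges, with Cauchy rate $\sigma_4$.
- (Q5) $1/\beta\le\beta_n\le1-1/\beta$ for all $n$, where $\beta\ge2$ is an integer.

The set $B:=C\cap\overline B_b(p)$ is invariant under $\phi$, $T$ and $U$. Hence the sequence $(x_n)$ given by (GIR) stays in $B$. For $m\ge1$, put

$$\mathrm F_m:=\{y\in B:\ d(Ty,y),\,d(Uy,y)\le1/m\}.$$

We use two results of [19]. By its Proposition 3, there is a function $\tau$, computable from $b,r,\beta,\sigma_1,\dots,\sigma_4$ alone, such that $x_n\in\mathrm F_m$ for all $n\ge\tau(m)$. By its Theorem 2, $(x_n)$ converges to the fixed point of $P_{\mathrm F}\phi$, where $\mathrm F=\mathrm{Fix}(T)\cap\mathrm{Fix}(U)$. We may assume that $\sigma_2$ and $\tau$ are nondecreasing and that $\tau(m)\ge m$.

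### 4.1 Almost convex sets

The sets $\mathrm F_m$ need not be convex, and the residual bound deteriorates each time a midpoint is taken. So Theorem 1 does not apply to them directly. However, finitely many rounds of midpoints suffice, and their number does not depend on any counterfunction.

**Lemma 3.** *For an integer $\ell\ge1$, let $n(\ell):=(5\cdot10^7(r+1)\ell^2)^{3L}$. From $r$ and $\ell$ one can compute a number $D=D(r,\ell)$ with the following property.*

*Let $X,\phi$ be as in Theorem 1, and let $A_{s,i}\subseteq X$, for $0\le s\le n(\ell)$ and $0\le i\le D$, be nonempty. Suppose that, whenever the indices are in range,*

*(a) the midpoint of any two points of $A_{s,i}$ lies in $A_{s,i+1}$;*

*(b) $A_{s+1,i}\subseteq A_{s,0}$.*

*Then there are $s<n(\ell)$, $i\le D$ and $z\in A_{s+1,i}$ such that*

$$\forall y\in A_{s,0}\ \Big(\langle\overrightarrow{\phi(z)z},\overrightarrow{yz}\rangle\le\operatorname{diam}(X)^2/\ell\Big).$$

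This gives a replacement for the nested recursion of [19, Proposition 2]. Put $c(m):=3bm^2$.

**Proposition 2.** *Let $\ell\ge1$, and let $h:\mathbb N\to\mathbb N$ satisfy $h(m)\ge m$ for all $m$. Define $m_0=1$ and $m_{s+1}=c^{(D(r,\ell))}(h(m_s))$. Then there are $s<n(\ell)$ and $z\in\mathrm F_{h(m_s)}$ with*

$$\forall y\in\mathrm F_{m_s}\ \Big(\langle\overrightarrow{\phi(z)z},\overrightarrow{yz}\rangle\le4b^2/\ell\Big).$$

### 4.2 Metastability

We pass from Proposition 2 to metastability along the lines of [7,19].

**Theorem 2.** *Under the assumptions of this section, for all $k\in\mathbb N$ and $f:\mathbb N\to\mathbb N$ there is $N\le(g\circ\tilde f)^{(R)}(0)$ such that $d(x_i,x_j)\le\frac1{k+1}$ for all $i,j\in[N;f(N)]$. Here*

$$R:=\big(1000\,b\,(r+1)(k+1)\big)^{12L},$$

*and $g$ is given by*

$$\ell:=96b^2(r+1)(k+1)^2,\qquad\chi(m):=\sigma_2(\tau(m)+\ell)+1,$$

$$g(n):=\chi\Big(c^{(D(r,\ell))}\big(120\,b\beta(k+1)^2(n+1)\big)\Big).$$

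*In particular, the rate is computable from $k,f,b,r,\beta,\sigma_1,\dots,\sigma_4$.*

## 5 On the necessity of the square root

Fix $b,r\ge1$ and any sequences $(\alpha_n),(\beta_n)$ satisfying (Q1)–(Q5). Let $\operatorname{dep}(k)$ be the least $R$ for which some function $g$ makes $(\star\star)$ a bound in $(\star)$, for all $f$ and for all spaces, maps and starting points allowed in Section 4. The function $g$ may depend on $k$ and on the fixed data, and it need not be computable.

**Theorem 3.** *Put $\omega:=\pi/\arccos\rho$. For every $k$,*

$$\operatorname{dep}(k)\ge\frac12\Big(\frac{k+1}{2(r+1)\sqrt{\pi\omega}}\Big)^{\omega}-1.$$

*This remains true if one only allows a Hilbert space, an affine $\phi$, a linear $T$ and $U=\mathrm{Id}$.*

The example uses the classical Wiener–Hopf factorization of a symbol with one jump [3]. The associated power weights were used in [9] to disprove full quasi-orthogonality.

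Since $\arccos(1-x)\le\frac\pi2\sqrt x$ on $[0,1]$, Theorems 2 and 3 give the square-root law.

**Corollary 1.** *For all $b,r\ge1$ and all parameter sequences satisfying (Q1)–(Q5),*

$$2\sqrt{r+1}\le\liminf_{k\to\infty}\frac{\log\operatorname{dep}(k)}{\log k}\le\limsup_{k\to\infty}\frac{\log\operatorname{dep}(k)}{\log k}\le1600\sqrt{r+1}.$$

## 6 Final remarks

No fixed power of $k$ bounds the depth for all contraction factors, so viscosity methods are intrinsically more costly in this sense than Halpern's iteration. On the other hand, passing from Hilbert spaces to all Hadamard spaces changes the exponent by at most a constant factor. Proposition 2 does not mention the iteration, so it can be used in other analyses that need the same approximate variational inequality.

Two questions remain open. We have not optimized the constant $1600$, and we do not determine whether $\pi/\arccos\rho$ is the exact exponent in Hadamard spaces. Also, the number $D(r,\ell)$, which enters $g$ but not the depth, is computed by proof search. We give no closed expression for it.

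## Proof of Lemma 1

Put $\delta=d(A,B)$, $\delta'=d(A',B')$ and $e=\mu(1-\mu')+\mu'(1-\mu)$. Applying (CN) in both arguments bounds the left side by

$$(1-e)\big(d^2(A,A')+d^2(B,B')\big)+e\big(d^2(A,B')+d^2(B,A')\big)-2\mu(1-\mu)\delta^2-2\mu'(1-\mu')\delta'^2.$$

By (CS) and the arithmetic–geometric mean inequality, this exceeds $d^2(A,A')+d^2(B,B')$ by at most

$$2\Big(e-2\sqrt{\mu(1-\mu)\mu'(1-\mu')}\Big)\delta\delta'=2\sin^2(\xi-\xi')\,\delta\delta'.\qquad\square$$

## Proof of Lemma 2

(i) Let $e=d(Pw,Pw')$. By (CS) and (P),

$$d^2(w',Pw)-d^2(w',Pw')\le d^2(w,Pw)-d^2(w,Pw')+2\delta e\le2\delta e-e^2\le\delta^2.$$

(ii) Since $d(w',K)\le d(w',Pw)$ and $d(w,K')\le d(w,P'w')$, we have

$$\Gamma(w')-\Gamma(w)\le d^2(w',Pw)-d^2(w',P'w')-d^2(w,Pw)+d^2(w,P'w').$$

By (CS), this is at most $2\delta\,d(Pw,P'w')\le2\delta(\sqrt{\Gamma(w)}+\delta)$. $\square$

## Proof of Proposition 1

Put $a=\theta-1$ and $\varepsilon=\theta^{-J}=N^{-1/(3L)}$. As $L\ge100$, we have $\theta\le1.007$ and $0.69\le aL\le0.7$. Also $\Delta_j=a\theta^{j-1}$ for $j>-3L$. In this proof $k$ indexes scales.

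**Step 1: shifted constraints.** Extend $(C_s)$ periodically to $s\in\mathbb Z$. For $h\in\mathbb Z$, let $\Pi_h$ be the projection of $\mathcal X$ onto

$$\mathcal C_h=\{W:\ W(s)\in C_{s-h}\text{ for all }s\}.$$

It acts coordinatewise. We have $z=\Pi_0w$ and $S\Pi_h=\Pi_{h+1}S$. Define

$$u_h=d^2(\cdot,\mathcal C_h)-2h/N,\qquad\Gamma_{h,h'}=u_h-u_{h'}\quad(h\le h').$$

Each $u_h$ is convex, and

$$\Gamma_{h+1,h'+1}(SW)=\Gamma_{h,h'}(W),\qquad\Gamma_{h,h+N}=2,\qquad\Gamma_{h,h'}(W)\ge d^2(\Pi_hW,\Pi_{h'}W).\tag{1}$$

For the last claim, note that $C_{s-h}\subseteq C_{s-h'}$ for all but at most $h'-h$ residues $s$. Where the inclusion holds, (P) gives the required inequality in that coordinate. Each remaining coordinate violates it by at most $2$, and the term $2(h'-h)/N$ compensates for this.

In particular, $u_h$ is nonincreasing in $h$, and Lemma 2(ii) applies to every $\Gamma_{h,h'}$.

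**Step 2: a minimizing chain.** Minimize the continuous convex function $V+H$ over all chains whose initial point lies on the segment $[z,w]$. Let $(W_j)$ be a minimizer, with energies $V$ and $H$. Put

$$\Lambda=a^2(V+H)+\varepsilon,\qquad d_j=d(W_{j-1},W_j),\qquad s_j=d(W_j,SW_j).$$

We have $V+H\le\mathcal E(w)$ and $32000a^2\le130^2/L^2$. So it suffices to prove

$$\mathcal E(z)\le V+H+32000\Lambda.\tag{2}$$

By minimality, $W_*$ is the projection of $W_{-3L}$ onto $[z,w]$. Also $\Pi_0W_*=z$. From (P), and then from Lemma 2(i), we obtain

$$d^2(W_{-3L},z)-d^2(W_*,z)\ge d_{-3L}^2,\qquad u_0(W_{-3L})\ge u_0(W_*).\tag{3}$$

Varying one coordinate at a time shows that, for $j>*$, the point $W_j$ is the barycenter of

$$W_{j-1},\ W_{j+1},\ SW_j,\ S^{-1}W_j\quad\text{with weights}\quad\Delta_j^{-1},\ \Delta_{j+1}^{-1},\ \kappa_j,\ \kappa_j.\tag{4}$$

For $j=J-1$ the second point is omitted.

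Next, compare $(W_j)$ with the chain from $W_*$ that has $W'_j=W_{j+1}$ for $-3L\le j\le J-2$ and a constant map as $W'_{J-1}$. Its first vertical term is at most $\theta$ times the first two terms of $V$, by the triangle and Cauchy–Schwarz inequalities. Thus its vertical energy is at most $\theta V+1/\Delta_{J-1}$. Its horizontal energy is at most $\theta H/64$. Minimality gives $(1-\theta/64)H\le aV+\theta^2\varepsilon/a$. With $v_j:=8^{j+1}s_j$, it follows that

$$\sum_{j\ge0}\theta^{-j}v_j^2=aH\le1.04\Lambda.\tag{5}$$

**Step 3: a monotonicity formula.** Let $h_1,\dots,h_J$ be independent random integers, with $h_k$ uniform on $[8^k,2\cdot8^k)$. Put $h_k=0$ for $k\le0$ and $h_k=h_J$ for $k>J$. Define

$$\bar u_k=\mathbb E\,u_{h_k},\qquad G_k=\bar u_k-\bar u_{k+1}\ge0.$$

Thus $G_k=0$ unless $0\le k<J$. Set

$$Y_m=\sum_{k=0}^{J-1}\theta^{-k}G_k(W_{k-m})\quad(0\le m\le3L),\qquad Y=\max_mY_m.$$

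We show that $Y_m$ is almost nonincreasing in $m$.

Let $p_k(j)=(\bar u_k(W_j)-\bar u_k(W_{j-1}))/\Delta_j$ for $*<j<J$, and let $p_k(J)=0$. By (4) and (B2),

$$p_k(j+1)-p_k(j)\ge-e_{k,j},\qquad e_{k,j}:=\kappa_j\big(\bar u_k(SW_j)+\bar u_k(S^{-1}W_j)-2\bar u_k(W_j)\big).$$

Since $\kappa_j=0$ for $j<0$, (3) yields $p_0(j)\ge0$ for $j\le0$. Since $h_J$ ranges over a full period, $\bar u_J$ is shift invariant, and hence $p_J(j)\le0$ for all $j$. Therefore, for $1\le m\le3L$,

$$\begin{aligned}Y_{m-1}-Y_m&=a\theta^{-m}\sum_{k=0}^{J-1}\big(p_k(k-m+1)-p_{k+1}(k-m+1)\big)\\&=a\theta^{-m}\Big(p_0(1-m)-p_J(J-m)+\sum_{k=1}^{J-1}\big(p_k(k-m+1)-p_k(k-m)\big)\Big)\\&\ge-a\theta^{-m}\sum_{k=1}^{J-1}e_{k,k-m}.\end{aligned}$$

Only terms with $j=k-m\ge0$ can be nonzero. Put $n=8^k$. The second differences in $h$ telescope, so (1) gives

$$e_{k,j}=\frac{\kappa_j}n\big(\Gamma_{n,2n}(SW_j)-\Gamma_{n,2n}(W_j)\big).$$

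Write $\Gamma=\Gamma_{n,2n}(W_j)$. By Lemma 2(ii),

$$a\theta^{-m}e_{k,j}\le2\cdot8^{-m}\theta^{-k}\big(8v_j\sqrt\Gamma+v_j^2\big)\le2\cdot8^{-m}\theta^{-k}\big(\Gamma/8+129v_j^2\big).$$

As $h_{k-1}\le n$ and $h_{k+1}\ge2n$, we have $\Gamma\le(G_{k-1}+G_k)(W_j)$. The sum of $\theta^{-k}\Gamma$ over $k$ is therefore at most $Y_{m-1}+Y_m\le2Y$. Hence

$$Y_m\le Y_{m-1}+2\cdot8^{-m}(Y/4+129\,aH).$$

Summing over $m$,

$$Y\le Y_0+Y/14+37\,aH.\tag{6}$$

**Step 4: a Hardy-type bound.** Let $0\le k\le J-2$ and $n=2\cdot8^{k+1}$. Then $G_k\le\Gamma_{0,n}$ and $\Gamma_{n,4n}\le G_{k+1}$. For $i=1,2,3$ we have $d(W_k,S^{in}W_k)\le2iv_k$. By (1) and Lemma 2(ii),

$$\Gamma_{0,n}(W_k)=\Gamma_{in,(i+1)n}(S^{in}W_k)\le2\Gamma_{in,(i+1)n}(W_k)+12i^2v_k^2.$$

Averaging over $i$ gives $G_k(W_k)\le\frac23G_{k+1}(W_k)+56v_k^2$. Moreover, $G_{J-1}\le\Gamma_{0,2N}=4$. Consequently

$$Y_0\le\tfrac23\theta Y+56\,aH+4\theta\varepsilon.$$

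Since $1-\frac23\theta-\frac1{14}>\frac14$, combining this with (5) and (6) gives

$$Y\le4(93\,aH+4\theta\varepsilon)\le410\Lambda.\tag{7}$$

We shall also use the numbers $\gamma_j:=\sum_{m=L}^{3L}G_{j+m}(W_j)$. They satisfy

$$\sum_j\theta^{-j}\gamma_j=\sum_{m=L}^{3L}\theta^mY_m\le\frac{8\theta-2}aY\le\frac{6.06}aY.\tag{8}$$

**Step 5: two random chains from $z$.** Choose a uniformly random residue class modulo $L$, independently of the $h_k$. Write each index as $j=i+l$, with $i$ in that class and $0\le l<L$. Put

$$A_j=\Pi_{h_{i+2L}}W_j,\qquad B_j=\Pi_{h_{i+3L}}W_j,\qquad\mu_j=\sin^2\frac{\pi l}{2(L-1)},$$

$$Z_j=(1-\mu_j)A_j\oplus\mu_jB_j,\qquad Q_j=\mu_jA_j\oplus(1-\mu_j)B_j.$$

For $j\le-3L$ all four points equal $\Pi_0W_j$, so both chains start at $z$. The chain $(Z_j)$ will yield our competitor, and $(Q_j)$ serves to cancel its first-order error. Let

$$q_j=2\langle\overrightarrow{W_{j-1}W_j},\overrightarrow{Q_{j-1}Q_j}\rangle.$$

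We claim that

$$\mathbb E\sum_{j>*}\frac{d^2(Z_{j-1},Z_j)+q_j}{\Delta_j}\le3V+77Y.\tag{9}$$

For $j=-3L$ the numerator is at most $3d_j^2$, by nonexpansivity and (CS). Now let $j>-3L$.

*Case $l\ne0$.* Here $j-1$ and $j$ use the same two projections. Put $\delta_j=d(A_j,B_j)$. By (CS), $q_j\le d_j^2+d^2(Q_{j-1},Q_j)$. Lemma 1 then bounds the numerator by

$$3d_j^2+\frac{\pi^2}{2(L-1)^2}\,\delta_{j-1}\delta_j.$$

By (1), $\mathbb E\delta_j^2\le\gamma_j$. Using (8), the total contribution of the last term to (9) is at most

$$\frac{\pi^2}{2(L-1)^2}\cdot\frac\theta a\sum_j\theta^{-j}\gamma_j\le65Y.$$

*Case $l=0$.* Now $Z_{j-1}$ and $Z_j$ are the images of $W_{j-1}$ and $W_j$ under the same projection $\Pi_{h_{j+2L}}$, so $d(Z_{j-1},Z_j)\le d_j$. Furthermore, $Q_{j-1}=\Pi_hW_{j-1}$ and $Q_j=\Pi_{h'}W_j$, with $h=h_{j+L}$ and $h'=h_{j+3L}$. Applying Lemma 2(i) to the two positive terms in $q_j$ gives

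$$q_j\le2d_j^2+\Gamma_{h,h'}(W_j)-\Gamma_{h,h'}(W_{j-1}).$$

Each $j$ falls under this case with probability $1/L$. The total contribution of the $\Gamma$-terms to (9) is thus

$$\frac1L\sum_{m=L}^{3L-1}\sum_{j>-3L}\frac{G_{j+m}(W_j)-G_{j+m}(W_{j-1})}{\Delta_j}=\frac1{aL}\sum_{m=L}^{3L-1}\theta^{m+1}(Y_m-Y_{m+1}).$$

By summation by parts, this is at most $\theta^{3L}Y/(aL)\le12Y$. This proves (9).

**Step 6: the effect of the shift.** For $j\ge0$, put

$$\eta_j=4\cdot8^{-j-L-1}\sqrt{\gamma_j+2\cdot\mathbf 1_{\{j\ge J-3L\}}}.$$

We construct $\tilde Z_j$ and $\tilde Q_j$, with the same laws as $Z_j$ and $Q_j$, such that

$$\mathbb E\,d(SZ_j,\tilde Z_j)\le s_j+\eta_j,\qquad\mathbb E\,d(SQ_j,\tilde Q_j)\le s_j+\eta_j.\tag{10}$$

Condition on the residue class, and put $k=i+2L\ge j+L+1$. Let $(h,h')=(h_k,h_{k+L})$. Increase each entry by one cyclically within its range, obtaining $(\tilde h,\tilde h')$. This preserves the law. Let $\tilde Z_j$ be built from $(\tilde h,\tilde h',W_j)$ as $Z_j$ was built from $(h,h',W_j)$.

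The point $SZ_j$ is built from $(h+1,h'+1,SW_j)$. It therefore lies within $s_j$ of the point $Z_j^+$ built from $(h+1,h'+1,W_j)$.

If $k\ge J$, then $Z_j^+=\tilde Z_j$ by periodicity. Otherwise these points differ with probability at most $2\cdot8^{-k}$. By (1) and the convexity of balls, both lie within $\sqrt\Gamma$ of $\Pi_{8^k}W_j$, where

$$\Gamma=\Gamma_{8^k,\,2\cdot8^{k'}}(W_j),\qquad k'=\min\{k+L,J\}.$$

If $k'<J$, then $\Gamma\le(\bar u_{k-1}-\bar u_{k'+1})(W_j)\le\gamma_j$. If $k'=J$, then $j\ge J-3L$ and $u_{2N}\ge\bar u_J-2$, so $\Gamma\le\gamma_j+2$. This proves (10) for $Z_j$. The argument for $Q_j$ is identical.

By (7), (8) and $L\ge100$,

$$\sum_{j\ge0}\kappa_j\eta_j^2\le\frac{16\cdot64^{-L}}a\Big(\frac{6.06}aY+48L\varepsilon\Big)\le\frac{a\Lambda}{100}.$$

Together with (5) and the Cauchy–Schwarz inequality, this gives

$$\sum_{j\ge0}\kappa_j(4s_j\eta_j+\eta_j^2)\le\Lambda.\tag{11}$$

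**Step 7: conclusion.** Expand each $q_j$, and group the terms of $\sum q_j/\Delta_j$ according to the point $Q_j$ that they contain. Apply (3) to the group containing $Q_*=z$. Apply (B1), with the barycenter (4) and $q=Q_j$, to each other group. The result is

$$\sum_{j>*}\frac{q_j}{\Delta_j}\ge2V-\sum_{j\ge0}\kappa_j\big(\psi_j(Q_j)-\psi_j(SQ_j)-2s_j^2\big),$$

where $\psi_j=d^2(SW_j,\cdot)-d^2(W_j,\cdot)$.

By (CS), $\psi_j$ is $2s_j$-Lipschitz. So (10) gives

$$\mathbb E\big(\psi_j(Q_j)-\psi_j(SQ_j)\big)=\mathbb E\big(\psi_j(\tilde Q_j)-\psi_j(SQ_j)\big)\le2s_j(s_j+\eta_j).$$

Inserting this into (9), we obtain

$$\mathbb E\sum_{j>*}\frac{d^2(Z_{j-1},Z_j)}{\Delta_j}\le V+77Y+2\sum_{j\ge0}\kappa_js_j\eta_j.$$

Finally, consider the chain $(\operatorname{bar}Z_j)$ from $z$. By (B3), its vertical energy obeys the same bound. By (B3) and (10), its horizontal energy is at most $\sum_{j\ge0}\kappa_j(s_j+\eta_j)^2$. Adding these and using (11) and (7),

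$$\mathcal E(z)\le V+H+77Y+\Lambda\le V+H+32000\Lambda.$$

This is (2). $\square$

## Proof of Theorem 1

We may assume that $\operatorname{diam}(X)=1$ and $n\ge8$. Choose $N=8^J$ with $n<N\le8n$, and put $C_s=C_n$ and $z_s=z_n$ for $n<s<N$. Define $z,w\in\mathcal X$ by $z(s)=z_s$ and $w(s)=\phi(z_s)$.

Applying $\phi$ coordinatewise to chains shows that $\mathcal E(w)\le\rho^2\mathcal E(z)$. By the choice of $L$,

$$\rho^2\Big(1+\frac{130^2}{L^2}\Big)\le\rho^2\Big(1+\frac1{r+1}\Big)\le\rho.$$

Proposition 1 therefore gives $\mathcal E(z)\le32000(r+1)N^{-1/(3L)}$.

For any chain $(W_j)$ from $z$, we have $d^2(z,W_0)\le V$ because $t_0=1$, and $d^2(W_0,SW_0)\le H$ because $\kappa_0\ge1$. Hence $d(z,Sz)\le2\sqrt V+\sqrt H$, and so $d^2(z,Sz)\le5\mathcal E(z)$. It follows that

$$\sum_{s<n}d^2(z_s,z_{s+1})\le N\,d^2(z,Sz)\le160000\,(r+1)\,(8n)^{1-1/(3L)}.\qquad\square$$

## Proof of Lemma 3

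Write $n=n(\ell)$. Consider the first-order theory with a sort for points, a sort for scalars, function symbols $d,\mathrm{mid},\phi$, and predicates $A_{s,i}$ for $s\le n$ and all $i\in\mathbb N$. Its axioms state the following:

- The scalars form an ordered field, and $d$ is a pseudometric with values in $[0,1]$.
- The operation $\mathrm{mid}$ satisfies (CN) with $\lambda=\frac12$, and $\phi$ is $\rho$-Lipschitz.
- The sets $A_{s,i}$ are nonempty and satisfy (a) and (b).
- For each $s<n$ and each $i$, every $z\in A_{s+1,i}$ admits $y\in A_{s,0}$ with $\langle\overrightarrow{\phi(z)z},\overrightarrow{yz}\rangle>1/\ell$.

Suppose that the theory has a model. Take standard parts of the distances, identify points at distance zero, and complete. By (CN), $\mathrm{mid}$ gives metric midpoints and is uniformly continuous. So $\mathrm{mid}$ and $\phi$ extend, and we obtain a Hadamard space of diameter at most $1$ with a $\rho$-contraction.

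Let $C_s$ be the closure of the image of $\bigcup_iA_{s,i}$. By (a), the images of the $A_{s,i}$ increase with $i$, and $C_s$ is closed under midpoints. Hence $C_s$ is convex. By (b), the sets $C_s$ are nested. Theorem 1 gives $s<n$ with $d(z_s,z_{s+1})\le1/(5\ell)$. So some $z$ in some $A_{s+1,i}$ has distance less than $1/(4\ell)$ from $z_s$.

For $y\in C_s$, the function $x\mapsto\langle\overrightarrow{\phi(x)x},\overrightarrow{yx}\rangle$ is $4$-Lipschitz, and it is nonpositive at $z_s$ by (P). Its value at $z$ is thus less than $1/\ell$. This contradicts the last axiom.

By the completeness theorem, the theory has a refutation. Its axioms are enumerable uniformly in $r$ and $\ell$, so a refutation can be found by search. Let $D$ be the largest index $i$ occurring in it. A counterexample to the lemma for this $D$, rescaled to diameter $1$, would satisfy every axiom used in the refutation. $\square$

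## Proof of Proposition 2

Let $x,y\in\mathrm F_{c(m)}$, let $v$ be their midpoint, and put $\delta=1/c(m)$. Both $d(Tv,x)$ and $d(Tv,y)$ are at most $\frac12d(x,y)+\delta$. By (CN),

$$d^2(Tv,v)\le\delta\,d(x,y)+\delta^2\le3b\delta=1/m^2.$$

The same holds for $U$, so $v\in\mathrm F_m$.

Apply Lemma 3 in $B$, with

$$A_{0,i}=B,\qquad A_{s+1,i}=\mathrm F_{c^{(D-i)}(h(m_s))}.$$

All these sets contain $p$, and we have just verified (a). The inclusions $A_{s+1,i}\subseteq\mathrm F_{h(m_s)}\subseteq\mathrm F_{m_s}\subseteq A_{s,0}$ give (b). They also turn the conclusion of the lemma into the claim, since $\operatorname{diam}(B)\le2b$. $\square$

## Proof of Theorem 2

Since $\alpha_n<1$, (Q2) gives $\chi(m)\ge m$. Apply Proposition 2 with

$$h(m)=120\,b\beta(k+1)^2\big(\tilde f(\chi(m))+1\big).$$

Let $s$ and $z$ be the resulting index and point, and put $N=\chi(m_s)$.

We have $\chi(m_0)\le g(\tilde f(0))$ and $\chi(m_{t+1})=g(\tilde f(\chi(m_t)))$ for all $t$. The function $g\circ\tilde f$ is nondecreasing and dominates the identity, and $s+1\le n(\ell)\le R$. Hence $N\le(g\circ\tilde f)^{(R)}(0)$.

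Put

$$a_n=d^2(x_n,z),\qquad\eta=4b^2/\ell,\qquad\delta=1/h(m_s),\qquad y_n=\beta_nUx_n\oplus(1-\beta_n)x_{n+1}.$$

Let $n\ge n_0:=\tau(m_s)$. By (CN) and the equality $d(\phi x_n,x_{n+1})=(1-\alpha_n)d(\phi x_n,Ty_n)$,

$$a_{n+1}\le(1-\alpha_n)d^2(Ty_n,z)+\alpha_n\big(d^2(\phi x_n,z)-d^2(\phi x_n,x_{n+1})\big).$$

As $x_{n+1}\in\mathrm F_{m_s}$, (CS) and the choice of $z$ bound the last bracket by

$$d^2(\phi z,z)-d^2(\phi z,x_{n+1})+2\rho\sqrt{a_na_{n+1}}\le2\eta-a_{n+1}+\rho(a_n+a_{n+1})\le2\eta+\rho a_n.$$

Since $d(Tz,z),d(Uz,z)\le\delta$, we also have

$$d^2(Ty_n,z)\le d^2(y_n,z)+5b\delta\le\beta_na_n+(1-\beta_n)a_{n+1}+10b\delta.$$

Let $\lambda_n=\alpha_n+(1-\alpha_n)\beta_n\in[1/\beta,1]$ and $\nu_n=\alpha_n/((r+1)\lambda_n)\in[\alpha_n/(r+1),1]$. Combining the three inequalities and dividing by $\lambda_n$ gives

$$a_{n+1}\le(1-\nu_n)a_n+2(r+1)\eta\,\nu_n+10b\beta\delta.$$

For $i\ge N$, (Q2) gives $\sum_{n=n_0}^{i-1}\alpha_n\ge\ell$. Thus, for $i\in[N;f(N)]$,

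$$a_i\le2(r+1)\eta+4b^2e^{-\ell/(r+1)}+10b\beta\delta\,i.$$

Each term on the right is at most $1/(12(k+1)^2)$. Therefore $d(x_i,z)\le1/(2(k+1))$, and the triangle inequality finishes the proof. $\square$

## Proof of Theorem 3

Let

$$M=\Big\lfloor\Big(\frac{k+1}{2(r+1)\sqrt{\pi\omega}}\Big)^{\omega}\Big\rfloor.$$

It suffices to prove $\operatorname{dep}(k)\ge(M-1)/2$, and we may assume that $M\ge2$.

**The contraction.** Regard the complex space $L^2$ of the unit circle, with normalized measure and variable $\zeta=e^{\mathrm it}$, as a real Hilbert space. Let $C_s$ consist of the functions whose Fourier coefficients of index less than $s$ vanish, and let $P_s$ be the projection onto $C_s$.

Put $\gamma=(\arcsin\rho)/\pi\in(0,\frac12)$, so that $\omega=2/(1-2\gamma)$. Define

$$e(\zeta)=(1-\zeta)^\gamma,\qquad A=\cos(\pi\gamma)\,\bar e/e,$$

using the principal branch. Then $e\in C_0$ has constant coefficient $1$, and $|\arg A|\le\pi\gamma$. Hence

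$$|1-A|^2\le1-\cos^2(\pi\gamma)=\rho^2.$$

With $\lambda=2/(k+1)$, set

$$z_s=\lambda e\sum_{j=s}^{M-1}\zeta^j\quad(0\le s\le M),\qquad\phi(x)=Az_0+(1-A)x.$$

The map $\phi$ is a $\rho$-contraction, and $z_s\in C_s$. The function

$$\phi(z_s)-z_s=\lambda\cos(\pi\gamma)\,\bar e\sum_{j<s}\zeta^j$$

is orthogonal to $C_s$. So $z_s=P_s\phi(z_s)$. Moreover, $\|z_s-z_{s+1}\|=\lambda\|e\|\ge\lambda$. Finally,

$$\|\phi(0)\|^2\le\|z_0\|^2\le\frac{\lambda^2}\pi\int_0^\pi\min\{M,\pi/t\}^2\,t^{2\gamma}\,dt\le\lambda^2\pi\omega M^{2/\omega}\le\frac1{(r+1)^2}.$$

Thus $x_0=p=0$ is admissible for every $b\ge1$.

**The nonexpansive map.** Suppose that $R$ and $g$ give a valid bound $(\star\star)$. Replacing $g$ by $\tilde g$, we may assume that $g$ is nondecreasing and dominates the identity. Take $U=\mathrm{Id}$ and

$$T=\Big(1-\sum_{s=1}^M\epsilon_s\Big)\mathrm{Id}+\sum_{s=1}^M\epsilon_sP_s,\qquad0\le\epsilon_s\le1/M.$$

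This map is linear and nonexpansive. If $\epsilon_s$ is its last nonzero parameter, then $\mathrm{Fix}(T)=C_s$, and so $x_n\to z_s$. Also, each $x_n$ depends continuously on the parameters, since each implicit step is a uniform contraction.

We start with all parameters zero and choose $\epsilon_s>0$ and integers $N_s\ge0$ in turn. At stage $s$, take $\epsilon_s$ small enough to preserve the finitely many strict inequalities already arranged. Then use $x_n\to z_s$ to choose $N_s$. In this way we obtain

$$\|x_{N_s}-z_s\|<\frac1{2(k+1)}\quad(1\le s\le M),\qquad N_{s+1}>g(N_s)\quad(1\le s<M).$$

In particular, $\|x_{N_s}-x_{N_{s+1}}\|>1/(k+1)$.

**The counterfunction.** Put $N_0=-1$. Define $f(n)=N_{s+1}$ when $N_{s-1}<n\le N_s$ with $1\le s<M$, and $f(n)=\max\{n,N_M\}$ when $n>N_{M-1}$. Then $\tilde f=f$, and no $N\le N_{M-1}$ satisfies $(\star)$.

If $n\le N_s$ and $s+2\le M$, then $g(f(n))\le N_{s+2}$. So $2R+1\le M-1$ would imply

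$$(g\circ f)^{(R)}(0)\le N_{2R+1}\le N_{M-1},$$

contradicting the validity of the bound. Hence $R\ge(M-1)/2$. $\square$
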